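# A quaternionic min-max principle for the eigenvalues of preconditioned elasticity problems solved by the finite element method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ladecký, Pultarová, and Zeman bounded all eigenvalues of a finite element elasticity matrix preconditioned by a matrix of the same operator with different data. In dimension $d$, each basis function contributes $d$ identical copies of one pair of bounds. We ask whether the copies can be replaced by $d$ different pairs, and which pairs are the best. Let $d=2$ or $3$, let homogeneous Dirichlet conditions be imposed, and let all displacement components use the same $N$ basis functions. For constant, arbitrarily anisotropic data, we enclose each of the $d$ groups of $N$ consecutive eigenvalues in an interval given by a Courant–Fischer formula over the quaternions. If all simplicial meshes are admitted, no endpoint can be improved, on any polyhedral domain and already for linear elements. In the plane the two intervals meet in a single point, so one number is a median of the spectrum for every mesh. For piecewise constant data we obtain guaranteed bounds on all eigenvalues that are never worse than the original ones.

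## 1. Introduction

In 2019, Gergelits, Mardal, Nielsen, and Strakoš [4] localized all eigenvalues of a Laplacian-preconditioned finite element (FE) diffusion matrix using only the values of its scalar coefficient. Shortly afterwards, Ladecký, Pultarová, and Zeman [7] obtained two-sided bounds on the ordered eigenvalues for tensor data, including linear elasticity. Their method was developed further in [9] and applied to homogenization in [6]. The spectra of the corresponding infinite-dimensional scalar operators were studied in [5, 8].

For elasticity, the procedure of [7] and [6, Section 4.3] finds the extreme eigenvalues of the preconditioned material matrix on the support of each basis function, repeats them $d$ times, and sorts the results. The $d$ unknowns attached to a node are thus treated alike. If the data are constant, all $dN$ eigenvalues receive the same interval. It is natural to ask how much more the material data can say when nothing is known about the mesh.

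For constant data and homogeneous Dirichlet conditions, we determine the smallest intervals $[\alpha_j,\beta_j]$ such that
$$\alpha_j\le\lambda_k\le\beta_j,\qquad (j-1)N<k\le jN,\quad j=1,\dots,d,$$
for all conforming discretizations that use the same scalar space for every component. The endpoints are min-max values of the quotient of the two acoustic tensors over subspaces of $\mathbb H^d$, where $\mathbb H$ denotes the quaternions. Although the problem is real, neither real nor complex subspaces give the right values in three dimensions. We also prove that $\beta_1=\alpha_d$ for every pair of materials, and we carry the bounds over to variable data. Information on interior eigenvalues matters because the convergence of conjugate gradients depends on the whole spectrum; see [4, Section 2].

Two ingredients come from earlier work. The outermost bounds $\alpha_1$ and $\beta_d$ amount to Van Hove's Fourier argument [10]. Quaternion units were used by Bourin, Lee, and Lin [1] to compare a matrix having Hermitian blocks with the sum of its diagonal blocks. Our main contribution is to show that quaternionic subspaces give exactly the optimal constants. To our knowledge, these constants have not been considered before.

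Section 2 fixes the notation for the elasticity problem, and Section 3 describes its discretization. Section 4 contains the bounds, the proof of their optimality, the extension to variable data, and a discussion of limitations. Section 5 concludes the paper.

## 2. Elasticity problem

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded polygonal or polyhedral Lipschitz domain. By a *tensor* we mean an array $q$ of functions $q_{ijkl}\in L^\infty(\Omega)$ with $q_{ijkl}=q_{jikl}=q_{klij}$. It defines the form
$$(u,v)_q=\int_\Omega\sum_{i,j,k,l=1}^d q_{ijkl}\frac{\partial u_k}{\partial x_l}\frac{\partial v_i}{\partial x_j}\,dx,\qquad u,v\in H_0^1(\Omega)^d .$$
The original and preconditioning materials are given by tensors $c$ and $\tilde c$, both uniformly positive definite on symmetric matrices. Their Voigt matrices are denoted by $C$ and $\tilde C$. Auxiliary tensors such as $q=c-t\tilde c$ may be indefinite.

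For a constant tensor $q$, a symmetric $d\times d$ matrix $M$, and $n\in\mathbb R^d$, define the symmetric matrices
$$\Gamma_q(M)_{ik}=\sum_{j,l}q_{ijkl}M_{jl},\qquad \Gamma_q(n)=\Gamma_q(nn^T).$$
Thus $\Gamma_q(n)$ is the acoustic tensor. We abbreviate $\Gamma=\Gamma_c$, $\tilde\Gamma=\Gamma_{\tilde c}$, and $P:M=\operatorname{tr}(PM)$. Since $q_{ijkl}=q_{jilk}$, for symmetric $P$ and $M$ we have
$$P:\Gamma_q(M)=M:\Gamma_q(P).\tag{2.1}$$
Let $\mathcal M$ be the set of positive semidefinite $d\times d$ matrices of unit trace. For $a\in\mathbb R^d$, the number $a^T\Gamma(n)a$ is the value of the quadratic form of $c$ at the strain $\frac12(an^T+na^T)$. Hence $\Gamma(M)$ and $\tilde\Gamma(M)$ are positive definite for $M\in\mathcal M$.

We regard $\mathbb H^d$ as a right vector space over $\mathbb H$, and dimensions of its subspaces are taken over $\mathbb H$. Write $a\in\mathbb H^d$ as $a=a^0+a^1\mathrm i+a^2\mathrm j+a^3\mathrm k$ with $a^\nu\in\mathbb R^d$, and let $a^*$ be its conjugate transpose. For a real symmetric matrix $Q$,
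$$a^*Qa=\sum_{\nu=0}^3(a^\nu)^TQa^\nu=P(a):Q,\qquad P(a)=\sum_{\nu=0}^3a^\nu(a^\nu)^T.\tag{2.2}$$
We have $P(ah)=|h|^2P(a)$ for $h\in\mathbb H$. By the spectral theorem, every matrix in $\mathcal M$ equals $P(a)$ for some unit vector $a$.

## 3. Discretization and preconditioning

Let $V\subset H_0^1(\Omega)$ have the FE basis $\varphi_1,\dots,\varphi_N$, and let $\mathcal P_k$ be the patch of elements supporting $\varphi_k$. Displacements are approximated in $V^d$. The exactly integrated matrices of $(\cdot,\cdot)_c$ and $(\cdot,\cdot)_{\tilde c}$ are $\mathsf C$ and $\tilde{\mathsf C}$, and
$$0<\lambda_1\le\dots\le\lambda_{dN}$$
are the eigenvalues of $\tilde{\mathsf C}^{-1}\mathsf C$.

We write $\operatorname{ind}(q,V)$ for the largest dimension of a subspace of $V^d$ on which $(\cdot,\cdot)_q$ is negative definite. By Sylvester's law of inertia,
$$\operatorname{ind}(c-t\tilde c,V)=\#\{k:\lambda_k<t\},\qquad \operatorname{ind}(t\tilde c-c,V)=\#\{k:\lambda_k>t\}.\tag{3.1}$$

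Simplicial meshes are always face-to-face. A refinement of $\mathcal T$ is a simplicial mesh each of whose elements lies in an element of $\mathcal T$. By $V(\mathcal T)$ we denote the space of all continuous piecewise linear functions on $\mathcal T$ that vanish on $\partial\Omega$, and by $N(\mathcal T)$ its dimension.

The bounds of [7, Section 4.2] are obtained by sorting $d$ copies of each of the numbers
$$\hat\lambda_k^{\rm L}=\operatorname*{ess\,inf}_{\mathcal P_k}\lambda_{\min}(\tilde C^{-1}C),\qquad \hat\lambda_k^{\rm U}=\operatorname*{ess\,sup}_{\mathcal P_k}\lambda_{\max}(\tilde C^{-1}C),\qquad k=1,\dots,N.\tag{3.2}$$

## 4. Bounds on eigenvalues of preconditioned problems

We first derive the bounds for constant data and prove that they are optimal. Variable data are treated afterwards.

### 4.1. Constant data

Let $c$ and $\tilde c$ be constant. For $0\ne a\in\mathbb H^d$ and a unit vector $n\in\mathbb R^d$, set
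$$\rho(a,n)=\frac{a^*\Gamma(n)a}{a^*\tilde\Gamma(n)a}.$$
With $S$ running over subspaces of $\mathbb H^d$, define for $j=1,\dots,d$
$$\alpha_j=\max_{\dim S=d-j+1}\ \min_{0\ne a\in S,\ |n|=1}\rho(a,n),\qquad \beta_j=\min_{\dim S=j}\ \max_{0\ne a\in S,\ |n|=1}\rho(a,n).\tag{4.1}$$
The subspace must therefore serve all directions $n$ at once. The extrema exist by compactness, and both sequences are nondecreasing. By (2.2) and the description of $a^T\Gamma(n)a$ in Section 2,
$$\lambda_{\min}(\tilde C^{-1}C)\le\alpha_1,\qquad \beta_d\le\lambda_{\max}(\tilde C^{-1}C).\tag{4.2}$$

**Lemma 4.1.** *Let $q$ be a constant tensor. Let $S\subset\mathbb H^d$ be a subspace of codimension $r$ such that $a^*\Gamma_q(n)a\ge0$ for all $a\in S$ and $n\in\mathbb R^d$. Then $\operatorname{ind}(q,V)\le rN$ for every $N$-dimensional $V\subset H_0^1(\Omega)$.*

*Proof.* Suppose that $(\cdot,\cdot)_q$ is negative definite on a subspace $W\subset V^d$ with $\dim W>rN$. The fields
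$$u=\sum_{k=1}^N\varphi_ka_k=u^0+u^1\mathrm i+u^2\mathrm j+u^3\mathrm k,\qquad a_k\in\mathbb H^d,$$
form a space of dimension $dN$ over $\mathbb H$. Those with $u^0,\dots,u^3\in W$ form a subspace of dimension $\dim W$. Those with $a_1,\dots,a_N\in S$ form a subspace of dimension $(d-r)N$. Some $u\neq0$ therefore belongs to both, and $\sum_\nu(u^\nu,u^\nu)_q<0$.

Extend $\varphi_k$ by zero, and let $f_k$ and $g_k$ be the real and imaginary parts of its unitary Fourier transform. The functions $f=\sum_kf_ka_k$ and $g=\sum_kg_ka_k$ take values in $S$. Plancherel's identity for each real field $u^\nu$, together with (2.2), gives
$$\sum_{\nu=0}^3(u^\nu,u^\nu)_q=\int_{\mathbb R^d}\big(f(\xi)^*\Gamma_q(\xi)f(\xi)+g(\xi)^*\Gamma_q(\xi)g(\xi)\big)\,d\xi\ge0,$$
a contradiction. ∎

**Theorem 4.2.** *For constant data, every $N$-dimensional $V\subset H_0^1(\Omega)$, and $j=1,\dots,d$,*
$$\alpha_j\le\lambda_k\le\beta_j,\qquad (j-1)N<k\le jN.$$

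*Proof.* Apply Lemma 4.1 to $q=c-\alpha_j\tilde c$ with the subspace attaining $\alpha_j$. By (3.1), at most $(j-1)N$ eigenvalues are smaller than $\alpha_j$. In the same way, $q=\beta_j\tilde c-c$ shows that at most $(d-j)N$ eigenvalues exceed $\beta_j$. ∎

The next lemma describes what happens when the subspace required in Lemma 4.1 does not exist. We call a symmetric $3\times3$ matrix *Lorentzian* if it has two positive eigenvalues and one negative eigenvalue.

**Lemma 4.3.** *Let $q$ be a constant tensor and $1\le j\le d$. At least one of the following statements holds.*

*(a) There is a subspace $S\subset\mathbb H^d$ of codimension $j-1$ with $a^*\Gamma_q(n)a\ge0$ for all $a\in S$ and $n\in\mathbb R^d$.*

*(b) For some $M\in\mathcal M$, the matrix $\Gamma_q(M)$ has at least $j$ nonpositive eigenvalues.*

*(c) We have $d=3$ and $j=2$, and there are pairwise nonparallel unit vectors $n_1,\dots,n_m$, $m\ge2$, and numbers $\kappa_l>0$ such that all $\Gamma_q(n_l)$ are Lorentzian and $\sum_l\kappa_l\Gamma_q(n_l)^{-1}$ is positive definite.*

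*Proof.* We use the following form of the separation theorem. If a convex cone of symmetric matrices contains no positive definite matrix, then some $P\in\mathcal M$ satisfies $P:X\le0$ for all $X$ in the cone.

Assume that (b) fails. If $j=1$, all $\Gamma_q(n)$ are positive semidefinite, and (a) holds with $S=\mathbb H^d$.

If $j=d$, apply separation to the cone generated by the matrices $-\Gamma_q(M)$, $M\in\mathcal M$. We obtain $P=P(b)$ with $b^*\Gamma_q(n)b\ge0$ for all $n$. Thus (a) holds with $S=b\mathbb H$.

Finally, let $d=3$ and $j=2$, and assume that (c) fails too. For unit $n$, the matrix $\Gamma_q(n)$ has at least two positive eigenvalues, so it is positive semidefinite or Lorentzian. The convex cone generated by the inverses of the Lorentzian ones contains no positive definite matrix. Indeed, terms with parallel directions can be merged and a single term is indefinite, so such a matrix would yield (c). Separation now gives a unit vector $b\in\mathbb H^3$ such that
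$$b^*\Gamma_q(n)^{-1}b\le0\quad\text{whenever }\Gamma_q(n)\text{ is Lorentzian}.$$

We claim that (a) holds with $S=\{a:b^*a=0\}$. Only the Lorentzian matrices need to be checked. Write $\Gamma_q(n)=T^T\operatorname{diag}(1,1,-1)\,T$ with $T$ real and invertible. For $a\in S$, put $x=Ta$ and $y=T^{-T}b$. Then $y^*x=0$ and $|y_1|^2+|y_2|^2\le|y_3|^2$; in particular, $y_3\ne0$. The Cauchy–Schwarz inequality gives
$$|y_3|^2|x_3|^2=|\bar y_1x_1+\bar y_2x_2|^2\le|y_3|^2\big(|x_1|^2+|x_2|^2\big).$$
Hence $a^*\Gamma_q(n)a=|x_1|^2+|x_2|^2-|x_3|^2\ge0$. ∎

The symmetry (2.1) forces the first and the last interval to touch.

**Theorem 4.4.** *For constant data, $\beta_1=\alpha_d$, and their common value is*
$$\lambda_*=\min_{M\in\mathcal M}\lambda_{\max}\big(\tilde\Gamma(M)^{-1}\Gamma(M)\big)=\max_{M\in\mathcal M}\lambda_{\min}\big(\tilde\Gamma(M)^{-1}\Gamma(M)\big).\tag{4.3}$$
*Consequently, $\lambda_N\le\lambda_*\le\lambda_{(d-1)N+1}$ for every $V$. For $d=2$, the number $\lambda_*$ is a median of the spectrum for every domain, mesh, and polynomial degree.*

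*Proof.* By (2.1) and (2.2),
$$\rho(a,n)=\frac{n^T\Gamma(P(a))n}{n^T\tilde\Gamma(P(a))n},$$
and this quotient depends on $a$ only through the line $a\mathbb H$. Thus $\beta_1$ is the minimum in (4.3), and $\alpha_d$ is the maximum. For $P,M\in\mathcal M$,
$$\lambda_{\min}\big(\tilde\Gamma(P)^{-1}\Gamma(P)\big)\le\frac{M:\Gamma(P)}{M:\tilde\Gamma(P)}=\frac{P:\Gamma(M)}{P:\tilde\Gamma(M)}\le\lambda_{\max}\big(\tilde\Gamma(M)^{-1}\Gamma(M)\big),$$
so $\alpha_d\le\beta_1$.

If $t>\alpha_d$, statement (a) of Lemma 4.3 fails for $q=c-t\tilde c$ and $j=d$. Hence (b) holds, which means that $\beta_1\le t$. This proves (4.3), and the rest follows from Theorem 4.2. ∎

If both materials are cubic, in any mutual orientation, then $\Gamma(I)$ and $\tilde\Gamma(I)$ are multiples of $I$. Taking $M=I/d$ in (4.3) gives, in terms of the usual cubic moduli,
$$\lambda_*=\frac{c_{11}+(d-1)c_{44}}{\tilde c_{11}+(d-1)\tilde c_{44}}.$$

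**Example 4.5.** Consider isotropic materials with the Lamé constants $\Lambda,\mu$ and $\tilde\Lambda,\tilde\mu$. Then $\Gamma(M)=\mu(\operatorname{tr}M)I+(\Lambda+\mu)M$, so $\rho(a,n)=G(\theta)$, where
$$\theta=\frac{|n^Ta|^2}{|a|^2},\qquad G(\theta)=\frac{\mu+(\Lambda+\mu)\theta}{\tilde\mu+(\tilde\Lambda+\tilde\mu)\theta}.$$
Let $b\in\mathbb H^d$ be a unit vector. On $S=b\mathbb H$, the values of $\theta$ fill the interval between the extreme eigenvalues of $P(b)$. For $d=3$ and $S=\{a:b^*a=0\}$, they fill $[0,1-n^TP(b)n]$ for each $n$. In both cases the best choice is $P(b)=I/d$. If $G$ is increasing, the intervals $[\alpha_j,\beta_j]$ are therefore the images under $G$ of
$$[0,\tfrac12],\ \ [\tfrac12,1]\quad(d=2),\qquad\qquad[0,\tfrac13],\ \ [0,\tfrac23],\ \ [\tfrac13,1]\quad(d=3).\tag{4.4}$$
If $G$ is decreasing, the order is reversed.

For a complex vector $b$, the rank of $P(b)$ is at most two. For $d=3$, complex subspaces would thus give only $[0,\frac12]$, $[0,1]$, and $[0,1]$.

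### 4.2. Optimality

We now convert statements (b) and (c) of Lemma 4.3 into meshes.

**Lemma 4.6.** *Let $q$ be a constant tensor, and let $\Gamma_q(M)$ have at least $j\geq1$ negative eigenvalues for some $M\in\mathcal M$. Then every simplicial mesh $\mathcal T_0$ of $\Omega$ has a refinement $\mathcal T$ with*
$$\operatorname{ind}(q,V(\mathcal T))>(j-1)N(\mathcal T).$$
*Moreover, for every $N$ there is a space $V$ spanned by $N$ nodal basis functions of some refinement such that $\operatorname{ind}(q,V)\ge jN$.*

*Proof.* By continuity we may assume that $M$ is positive definite. For a scalar function $\varphi$ and $a\in\mathbb R^d$,
$$(\varphi a,\varphi a)_q=a^T\Gamma_q(M_\varphi)a,\qquad M_\varphi=\int\nabla\varphi\,\nabla\varphi^T\,dx.$$

Tile $\mathbb R^2$ by equilateral triangles, or $\mathbb R^3$ by the regular tetrahedra and octahedra of the face-centered cubic lattice. There are $d$ tiles per vertex: two triangles, or two tetrahedra and one octahedron. Join the center of a tile to its facets, and let $\varphi$ be the nodal function of the center. The matrix $M_\varphi$ commutes with the symmetries of the tile, so it is a multiple of $I$. After the tiling is transformed by $x\mapsto hM^{-1/2}x$, it becomes a positive multiple of $M$.

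The intersections of the transformed tiles with the elements of $\mathcal T_0$ form a face-to-face partition of $\Omega$ into convex cells. If $d=3$, split each nontriangular face from its barycenter. Then join the barycenter of each cell to the simplices on its boundary. This gives a refinement $\mathcal T$.

Let $N'$ be the number of tiles lying in the interior of an element of $\mathcal T_0$; it is of exact order $h^{-d}$. Only $O(h^{1-d})$ other tiles meet $\overline\Omega$, and each produces a bounded number of nodes. Therefore
$$N(\mathcal T)=(1+1/d)N'+O(h^{1-d}).$$
The central functions of the $N'$ tiles have nonoverlapping supports, and each provides $j$ negative directions. Any $N$ of them give the second assertion. Taking all of them, we obtain $\operatorname{ind}(q,V(\mathcal T))\ge jN'$. This exceeds $(j-1)N(\mathcal T)$ for small $h$, because $j>(j-1)(1+1/d)$ for $j\le d$. ∎

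Nonoverlapping functions cannot produce the constant $\frac23$ in (4.4), since the middle eigenvalue of $M\in\mathcal M$ is at most $\frac12$. For statement (c) we use a chain of flat tetrahedra, which act like springs connected in series.

**Lemma 4.7.** *Let a constant tensor $q$ satisfy statement (c) of Lemma 4.3. Then every tetrahedral mesh $\mathcal T_0$ of $\Omega$ has a refinement $\mathcal T$ with $\operatorname{ind}(q,V(\mathcal T))>N(\mathcal T)$.*

*Proof.* We construct a refinement step that increases $\operatorname{ind}(q,V(\mathcal T))-N(\mathcal T)$ by at least one and that can be repeated indefinitely.

*Step 1: a ribbon with the normals $n_l$.* For $1\le l<m$, put $v_l=n_l\times n_{l+1}$, and choose nonzero vectors $v_0\perp n_1$ and $v_m\perp n_m$. Choose a simple polygonal line $y_0,\dots,y_m$ in $\Omega$ such that $y_l-y_{l-1}$ is orthogonal to $n_l$ and parallel to neither $v_{l-1}$ nor $v_l$. Such a line is obtained by taking short increments, each with a positive component along a fixed direction that is parallel to no $n_l$.

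Let $\sigma_l$ be the segment with the endpoints $y_l\pm\delta v_l$, and let $R_l$ be the convex hull of $\sigma_{l-1}\cup\sigma_l$. For small $\delta>0$, the set $R_l\subset\Omega$ is a convex quadrilateral with the normal $n_l$ and the opposite sides $\sigma_{l-1}$ and $\sigma_l$. Furthermore, $R_l\cap R_{l+1}=\sigma_l$, and nonconsecutive quadrilaterals are disjoint.

Cut $\mathcal T_0$ by the planes of all $R_l$ and by transversal planes through their sides, and triangulate the cells as in Lemma 4.6. In the resulting mesh, and in each of its refinements, every $R_l$ is a union of faces. Let $\mathcal T$ be any of these meshes.

*Step 2: a chain of faces.* Call two faces of $\mathcal T$ in $R_1\cup\dots\cup R_m$ adjacent if they share an edge. This graph is connected. Take a shortest path $F_1,\dots,F_s$ from a face in $R_1$ to a face in $R_m$. The path visits every $R_l$, and two of its faces share an edge only if they are consecutive.

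Let $Q_i=\Gamma_q(n_l)$ when $F_i\subset R_l$. Dividing $\kappa_l$ equally among the faces of the path in $R_l$, we get weights $\omega_i>0$ such that
$$\sum_{i=1}^s\omega_iQ_i^{-1}\quad\text{is positive definite}.\tag{4.5}$$

Put $e_i=F_i\cap F_{i+1}$ for $1\le i<s$. Let $e_0\neq e_1$ be an edge of $F_1$, and let $e_s\ne e_{s-1}$ be an edge of $F_s$. The edges $e_0,\dots,e_s$ are distinct, and among them only $e_{i-1}$ and $e_i$ belong to $F_i$. Let $x_i$ be the midpoint of $e_i$. The point $z_i=\frac12(x_{i-1}+x_i)$ lies in the relative interior of $F_i$.

Each $F_i$ belongs to two tetrahedra, at most one of which contains $F_{i+1}$. Choose $T_i\supset F_i$ not containing $F_{i+1}$; for $i=s$ either choice will do. The tetrahedra $T_i$ are distinct, because any two faces of a tetrahedron share an edge.

*Step 3: the refinement.* For small $\varepsilon>0$, let $p_i\in T_i$ be the point above $z_i$ at the distance
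$$\eta_i=\varepsilon\,\omega_i|F_i|/48$$
from $F_i$. Split each $T_i$ into four tetrahedra at $p_i$. Then bisect the edges $e_1,\dots,e_{s-1}$ one after another, each time splitting all tetrahedra that contain the edge.

The new mesh $\mathcal T_\varepsilon$ refines $\mathcal T$ and has $2s-1$ additional nodes. Its only elements that degenerate as $\varepsilon\to0$ are those with the apex $p_i$ and the base in $F_i$.

*Step 4: the energy.* Let $w\in V(\mathcal T_\varepsilon)^3$ vanish at all nodes of $\mathcal T$ and have fixed values at the new nodes. Then $w(x_0)=w(x_s)=0$. We write $Q[z]=z^TQz$.

Consider an element with the apex $p_i$ and the base $\Delta\subset F_i$. Let $\psi$ be the affine extension of $w|_\Delta$ to the plane of $F_i$. On this element the tangential derivatives of $w$ are bounded, the normal derivative is $(w(p_i)-\psi(z_i))/\eta_i$, and the volume is $|\Delta|\eta_i/3$. The contribution to $(w,w)_q$ is thus
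$$\frac{|\Delta|}{3\eta_i}\,Q_i[w(p_i)-\psi(z_i)]+O(1).\tag{4.6}$$

Let $x$ be the one of the points $x_{i-1},x_i$ at which $F_i$ is bisected first, and let $y$ be the other. This bisection cuts $F_i$ into two halves of equal area.

- The half not containing $y$ is not cut again. It has a side parallel to the segment $xy$, and $w$ vanishes on that side. Hence $\psi(z_i)=w(x)$.
- Every triangle in the other half contains both $x$ and $y$, whether or not $y$ is a node. Hence $\psi(z_i)=\frac12(w(x)+w(y))$.

Put
$$D_i=w(x_i)-w(x_{i-1}),\qquad Z_i=w(p_i)-\tfrac14\big(3w(x)+w(y)\big).$$
By the parallelogram identity, the leading terms of (4.6) over $F_i$ add up to
$$\frac{|F_i|}{6\eta_i}\Big(2Q_i[Z_i]+\tfrac18Q_i[D_i]\Big).$$
All remaining elements contribute $O(1)$, so
$$\varepsilon\,(w,w)_q=B(w)+O(\varepsilon),\qquad B(w)=\sum_{i=1}^s\frac{16\,Q_i[Z_i]+Q_i[D_i]}{\omega_i}.\tag{4.7}$$

*Step 5: the count.* The values of $w$ at the new nodes correspond bijectively to arbitrary vectors $Z_1,\dots,Z_s$ together with vectors $D_1,\dots,D_s$ satisfying $\sum_iD_i=0$. Since each $Q_i$ is Lorentzian, the variables $Z_i$ give $s$ negative directions of $B$.

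Without the constraint, the nondegenerate form $\sum_i\omega_i^{-1}Q_i[D_i]$ also has $s$ negative directions. With respect to this form, the orthogonal complement of $\{\sum_iD_i=0\}$ consists of the vectors $D_i=\omega_iQ_i^{-1}\zeta$, $\zeta\in\mathbb R^3$. There the form equals $\zeta^T(\sum_i\omega_iQ_i^{-1})\zeta$, which is positive definite by (4.5). The space is therefore the orthogonal direct sum of the two subspaces, and the constrained form still has $s$ negative directions. Altogether, $B$ has $2s$ of them.

Finally, $V(\mathcal T)\subset V(\mathcal T_\varepsilon)$, and Step 4 shows that $\|\nabla w\|_{L^1}=O(1)$. Hence $(v,w)_q=O(1)$ for every fixed $v\in V(\mathcal T)^3$. By (4.7),
$$(v+\sqrt\varepsilon\,w,\;v+\sqrt\varepsilon\,w)_q\longrightarrow(v,v)_q+B(w)\qquad(\varepsilon\to0).$$
These are quadratic forms in a fixed finite number of nodal values. For small $\varepsilon$ we conclude that
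$$\operatorname{ind}(q,V(\mathcal T_\varepsilon))\ge\operatorname{ind}(q,V(\mathcal T))+2s,\qquad N(\mathcal T_\varepsilon)=N(\mathcal T)+2s-1.$$
Steps 2–5 apply again to $\mathcal T_\varepsilon$. After finitely many repetitions, the index exceeds the number of interior nodes. ∎

We can now prove the main result.

**Theorem 4.8.** *Let the data be constant, let $\mathcal T_0$ be any simplicial mesh of $\Omega$, and let $1\le j\le d$. As $\mathcal T$ runs over all refinements of $\mathcal T_0$, with $V=V(\mathcal T)$ and $N=N(\mathcal T)\ge1$,*
$$\inf_{\mathcal T}\lambda_{(j-1)N+1}=\alpha_j,\qquad\sup_{\mathcal T}\lambda_{jN}=\beta_j.$$
*If $(d,j)\ne(3,2)$, the bounds are also optimal for each index separately, in the following sense. For fixed $N$ and $(j-1)N<k\le jN$, the infimum and supremum of $\lambda_k$ over all spaces spanned by $N$ nodal basis functions of a refinement are $\alpha_j$ and $\beta_j$.*

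*Proof.* In view of Theorem 4.2, we only need to approach the bounds. Let $\alpha_j<\tau<t$. Statement (a) of Lemma 4.3 fails for $q=c-\tau\tilde c$.

If (b) holds, then
$$\Gamma_{c-t\tilde c}(M)=\Gamma_q(M)-(t-\tau)\tilde\Gamma(M)$$
has at least $j$ negative eigenvalues. Lemma 4.6 and (3.1) give a refinement with $\lambda_{(j-1)N+1}<t$. For every $N$, they also give $N$ nodal functions whose span satisfies $\lambda_{jN}<t$.

If (c) holds, then $(d,j)=(3,2)$, and Lemma 4.7 gives a refinement with $\lambda_{N+1}<\tau$.

For the upper bounds, let $t<\tau<\beta_j$. Repeat the argument with $q=\tau\tilde c-c$ and with $d-j+1$ in place of $j$. ∎

### 4.3. Variable data

Call a patch $\mathcal P_k$ *homogeneous* if both $c$ and $\tilde c$ are constant on it. For such a patch, compute (4.1) from its data and set
$$L_{k,j}=\alpha_j,\qquad U_{k,j}=\beta_j,\qquad j=1,\dots,d.$$
For any other patch, set $L_{k,j}=\hat\lambda^{\rm L}_k$ and $U_{k,j}=\hat\lambda_k^{\rm U}$ for all $j$. Sorting gives two sequences $L_1\le\dots\le L_{dN}$ and $U_1\le\dots\le U_{dN}$. For a composite, the problems (4.1) are solved once per phase, independently of the mesh.

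**Theorem 4.9.** *For all data admitted in Section 2,*
$$L_i\le\lambda_i\le U_i,\qquad i=1,\dots,dN.$$
*Each of these intervals is contained in the corresponding interval obtained from (3.2).*

*Proof.* The inclusion follows from (4.2). For the lower bounds, by (3.1) it suffices to show that for every $t$ and $q=c-t\tilde c$,
$$\operatorname{ind}(q,V)\le\#\{(k,j):L_{k,j}<t\}.\tag{4.8}$$

First delete each $\varphi_k$ whose patch is not homogeneous and satisfies $\hat\lambda_k^{\rm L}<t$. Each deletion lowers the left-hand side of (4.8) by at most $d$ and the right-hand side by exactly $d$.

Divide the remaining functions into classes. One class contains those with $\hat\lambda_k^{\rm L}\ge t$. The other functions have homogeneous patches, and we classify them by the value of $(c,\tilde c)$. The matrix $C-t\tilde C$ is positive semidefinite almost everywhere on the patches of the first class, and it is not positive semidefinite on the other patches. Thus patches from different classes overlap only in sets of measure zero, and the index is the sum of the indices of the classes.

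The first class has index zero. For any other class, let $r=\#\{j:\alpha_j<t\}$. Its index is at most $r$ times the number of its functions. This is trivial if $r=d$, and otherwise it follows from $\alpha_{r+1}\ge t$ and Lemma 4.1. Summation yields (4.8). The upper bounds follow in the same way from $q=t\tilde c-c$. ∎

**Example 4.10.** Take the elasticity example of [7, Section 4.2]. Here $\Omega=(-\pi,\pi)^2$, the grid is uniform with $N=21^2$ bilinear functions, $E=1+0.3\operatorname{sign}(x_1x_2)$, and $\nu=0.2$. We use the preconditioner with $\tilde E=1$ and $\tilde\nu=0$.

Each phase has 200 homogeneous patches, and 41 patches cross an interface. For a homogeneous patch, (3.2) gives two copies of $[\frac56E,\frac{25}{18}E]$. By Example 4.5, they are replaced by $[\frac56E,\frac{55}{54}E]$ and $[\frac{55}{54}E,\frac{10}{9}E]$, whose total length is four times smaller. Some of the resulting enclosures, rounded outward, are as follows.

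| indices $i$ | bounds of [7] | Theorem 4.9 |
|---|---|---|
| 1–200 | $[0.583,\,0.973]$ | $[0.583,\,0.713]$ |
| 283–400 | $[0.583,\,0.973]$ | $[0.712,\,0.778]$ |
| 483–600 | $[1.083,\,1.806]$ | $[1.083,\,1.325]$ |
| 683–800 | $[1.083,\,1.806]$ | $[1.324,\,1.445]$ |

Continuous data need not have any homogeneous patch. In this case choose points $x_k\in\mathcal P_k$, and evaluate (4.1) with the data at $x_k$. Sort the values $\alpha_j(x_k)$ and $\beta_j(x_k)$ into nondecreasing sequences $L'_i$ and $U'_i$, $i=1,\dots,dN$.

**Corollary 4.11.** *Let the data be continuous on $\overline\Omega$, and let all patches have diameter at most $h$. Let $H>0$ and $\gamma\ge1$ be such that $C(x)\le\gamma C(y)$ and $\tilde C(x)\le\gamma\tilde C(y)$, as quadratic forms, whenever $|x-y|_\infty\le H$. With $K=\lfloor d^2Nh/H\rfloor$,*
$$\lambda_i\ge\gamma^{-2}L'_{i-K}\quad(i>K),\qquad\qquad\lambda_i\le\gamma^2U'_{i+K}\quad(i\le dN-K).$$

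*Proof.* Shift a grid of cubes of side $H$ uniformly at random. A given patch fails to lie in a single cube with probability at most $dh/H$. Hence, for some shift, at most $dNh/H$ patches are cut. Deleting their basis functions removes at most $K$ unknowns, and the remaining functions from different cubes do not interact.

Fix $t>0$. Among the patches lying in a given cube, select one that minimizes $r=\#\{j:\alpha_j(x_k)<\gamma^2t\}$. In this cube,
$$C(x)-t\tilde C(x)\ge\gamma^{-1}\big(C(x_k)-\gamma^2t\,\tilde C(x_k)\big).$$
By Lemma 4.1, the cube contributes at most $r$ negative directions per basis function. Therefore
$$\#\{i:\lambda_i<t\}\le K+\#\{i:L'_i<\gamma^2t\},$$
which gives the lower bounds. The upper bounds are analogous. ∎

With $H=\sqrt h$, we can take $\gamma\to1$, and $K/N\to0$, as $h\to0$. No regularity of the mesh is needed.

### 4.4. General remarks

Let us relate the isotropic case to known results. In Example 4.5, the eigenvalues of $\tilde{\mathsf C}^{-1}\mathsf C$ are the numbers $G(\theta_k)$, where $\theta_1\le\dots\le\theta_{dN}$ are the Ritz values of $\|\operatorname{div}u\|^2/\|\nabla u\|^2$ on $V^d$. This is the Cosserat eigenvalue problem; see [3]. In the plane, its symmetry about $\frac12$ is classical and comes from rotating $u$ by a right angle. The median in Theorem 4.4 needs no symmetry of the materials.

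For $d=3$, the congruence used in [1, Section 3] corresponds to a one-dimensional $S$ in Lemma 4.1, and it suffices to derive the bounds with the constant $\frac13$. The algebraic inequality behind the constant $\frac23$ is also the one behind the refined Kato inequality for harmonic spinors [2]. Neither constant belongs to the essential Cosserat spectrum of a smooth domain, which is $\{0,\frac12,1\}$; see [3].

Our optimality results have three limitations.

First, Theorem 4.8 admits all simplicial meshes, and Lemma 4.7 uses very flat elements. Better bounds may hold if the shape regularity is prescribed.

Second, for $d=3$ the interval $[\alpha_2,\beta_2]$ is optimal for the middle group as a whole, but not necessarily for each of its members. For instance, the $\theta_k$ are nonnegative and their sum is $N$, because the diagonal blocks of the matrix of $\|\operatorname{div}u\|^2$ add up to the matrix of the scalar Laplacian. Hence $\theta_k\le N/(3N-k+1)$, which is less than $\frac23$ for $k\le3N/2$. We do not determine the best bounds inside this group as functions of $k/N$.

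Third, we do not claim optimality for variable data. In particular, Theorem 4.9 keeps the bounds (3.2) on patches that cross an interface.

## 5. Conclusion

The $d$ identical pairs of bounds that [7] assigns to a basis function can be replaced by the $d$ pairs (4.1) whenever the data are constant on its patch. The new bounds are guaranteed and depend only on the materials. For constant data in two and three dimensions, under homogeneous Dirichlet conditions, they are the best mesh-independent enclosures of the $d$ groups of $N$ consecutive eigenvalues. The first and the last enclosure always share an endpoint, which in plane elasticity is a median of the spectrum for every mesh.
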